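# Stability under tightening of higher-order state constraints: a Morse index criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth systems $x'=f(t,x,v)$, $v^{(k)}=u$, with unbounded control $u$ and $P$ smooth time-varying constraints on $x$ whose active gradients are independent. These constraints have order at least $k+1$, so the inward-pointing condition is not available. We ask whether a feasible trajectory starting in the interior can be approximated by trajectories that satisfy the constraints with a margin $\epsilon$. The answer is governed by the least Morse index $\iota$ of the forms $\theta f_{vv}$, where $\theta\ne0$ annihilates $f_v$. If $\iota>P$, approximation is always possible, with an $L^2$ control error $O(\epsilon^{1/2})$ for smooth reference controls. If $\iota=P$ and $k=1$, it is always possible with error $O(\epsilon^{1/6})$. Under a nondegeneracy assumption, both exponents are optimal, and approximation can fail altogether when $\iota=0$, or when $\iota\le P$ and $k\ge2$. For a single constraint this classifies the nondegenerate systems. We also show that an underactuated mechanical system is stable under tightening of any single regular configuration constraint if its symmetric product is everywhere indefinite in every unactuated direction. This fails if it is somewhere definite in one such direction.

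## 1. Introduction

Let $k\ge1$ and let $I$ be a compact time interval. The object of this paper is the state-constrained system

$$x'(t)=f(t,x(t),v(t)),\qquad v^{(k)}(t)=u(t)\qquad\text{for a.e. }t\in I,\tag{1}$$

$$h_i(t,x(t))\le0\qquad\text{for all }t\in I,\ i=1,\dots,P,\tag{2}$$

with $x\in\mathbb R^N$ and $u,v\in\mathbb R^M$. Fix a solution $(\bar x,\bar v,\bar u)$ of (1)–(2) that starts in the interior of the constraints. Among the solutions of (1) with the same initial data, set

$$d(\epsilon):=\inf\big\{\|u-\bar u\|_{L^2}\ \big|\ h_i(t,x(t))\le-\epsilon\ \text{ for all }i\text{ and }t\in I\big\},\qquad\inf\emptyset:=+\infty.$$

We want to know whether $d(\epsilon)\to0$ as $\epsilon\to0^+$, and how fast. This controls the numerical schemes that replace (2) by tighter constraints, such as the kernel scheme of Aubin-Frankowski (2021). If $\bar u$ minimizes a cost that is locally Lipschitz on $L^2$, tightening raises the optimal value by $O(d(\epsilon))$. For the cost $\|u-\bar u\|_{L^2}^2$ the increase is exactly $d(\epsilon)^2$.

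Aubin-Frankowski (2022), building on Bettiol et al. (2012), constructed interior approximations for nonlinear systems with unbounded control and time-varying constraints. That result needs an inward-pointing condition of the type introduced by Soner (1986). As its author observes, constraints of order two or more are thereby excluded. This is the situation of (1)–(2), where $u$ does not appear before the $(k+1)$-th derivative of $h_i(t,x(t))$.

If the constraints have constant orders and a decoupling matrix of full rank, as in Bonnans and Hermant (2009), the condition of Robinson (1976) holds and $d(\epsilon)=O(\epsilon)$. This is restrictive when $M<N$, because the order changes wherever the normal to a constraint annihilates $f_v$. For driftless systems, Motta (1995) and Colombo et al. (2021) replace the inward-pointing condition by a Lie bracket transversal to the boundary. No such bracket exists here, since the control vector fields commute. Gaps between a problem and its impulsive or relaxed extension are known to force abnormal multipliers (Fusco and Motta, 2021; Motta et al., 2026). Second-order conditions for control-affine problems with one first-order constraint are given by Aronna et al. (2016).

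We assume nothing about the exact order of the constraints or the structure of the contact set. We compare the number of constraints with the Morse index of the Legendre form $\theta f_{vv}$. The idea of comparing an index with a number of constraints comes from the theory of abnormal endpoint problems (Agrachev and Sarychev, 1996; Arutyunov, 2000). In that theory, one negative direction of the Legendre form makes the index of the second variation infinite, and square-root estimates result. A state constraint has infinite codimension, and the outcome is different. Each active constraint can use up one negative direction at each instant. When all of them are used up, only one-sided variations remain. For $k=1$ these still give convergence, at the rate $\epsilon^{1/6}$. For $k\ge2$ they do not.

## 2. Main results

**Notations.** Covectors are row vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_r$ is the $L^r$-norm. The index $\operatorname{ind}$ of a quadratic form is its number of negative eigenvalues. The letter $C$ denotes a constant that may change from line to line.

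A *reference* is a solution of (1)–(2) with $\bar u\in L^2$ and with all $h_i<0$ at the initial time. A *competitor* is a solution of (1) on $I$ with the same initial values of $x,v,\dots,v^{(k-1)}$. By Gronwall's lemma and differentiation of (1),

$$\|v-\bar v\|_{H^k}+\|x-\bar x\|_{H^{k+1}}\le C\|u-\bar u\|_2\tag{3}$$

when the right-hand side is small. Bounds on $d$ therefore also bound the uniform distance between trajectories. The reference has a *gap* if $\lim_{\epsilon\to0^+}d(\epsilon)>0$. We call $\bar u$ *densely smooth* if it is $C^\infty$ on a dense open subset of $I$.

The *index of the system* is

$$\iota:=\min\big\{\operatorname{ind}\big(\theta f_{vv}(t,x,v)\big)\ \big|\ (t,x,v)\in\mathbb R^{1+N+M},\ \theta\ne0,\ \theta f_v(t,x,v)=0\big\},\tag{4}$$

with $\iota=\infty$ if $f_v$ is everywhere surjective. We use the following assumptions, the first of them throughout.

**(H-1)** (Smoothness) $f\in C^\infty(\mathbb R^{1+N+M},\mathbb R^N)$ and $h\in C^\infty(I\times\mathbb R^N,\mathbb R^P)$, with $P\ge1$.

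**(H-2)** (Regular constraints) At every $(t,x)$ with $h(t,x)\le0$, the gradients $\partial_xh_i(t,x)$ of the active constraints are linearly independent.

**(H-3)** (Nondegeneracy) The minimum in (4) is finite, and is attained at some $(t,x,v,\theta)$ where $f_v$ is injective and $\theta f_{vv}$ is nonsingular.

**Theorem 1.** *(A) For every interval, every $h$ satisfying (H-2) and every reference, as $\epsilon\to0^+$:*

1. *if $\iota=\infty$, then $d(\epsilon)=O(\epsilon)$;*
2. *if $\iota>P$, then $d(\epsilon)=O(\epsilon^{1/(4k+2)})$, and $d(\epsilon)=O(\epsilon^{1/2})$ if $\bar u$ is densely smooth;*
3. *if $\iota\ge P$ and $k=1$, then $d(\epsilon)=O(\epsilon^{1/6})$.*

*(B) Assume (H-3). In each case below there exist an interval, a map $h$ satisfying (H-2), a smooth reference and $C>0$ such that, for small $\epsilon$:*

1. *for any $k$ and $P$, $d(\epsilon)\ge\epsilon^{1/2}/C$;*
2. *if $\iota\le P$ and $k=1$, then $d(\epsilon)\ge\epsilon^{1/6}/C$;*
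3. *if $\iota=0$, or if $\iota\le P$ and $k\ge2$, then the reference has a gap.*

Under (H-3), the worst behavior of $d$ over regular constraints and smooth references is thus as follows.

| | $\iota=0$ | $0<\iota<P$ | $\iota=P$ | $P<\iota<\infty$ |
|---|---|---|---|---|
| $k=1$ | gap | no better than $\epsilon^{1/6}$ | $\epsilon^{1/6}$ | $\epsilon^{1/2}$ |
| $k\ge2$ | gap | gap | gap | $\epsilon^{1/2}$ |

We do not decide whether gaps occur when $k=1$ and $0<\iota<P$. This case is empty for $P=1$.

Part (A) follows from a criterion for an individual reference. Translate time so that $I=[0,T]$. Let $A(t)$, $B(t)$, $Q(t)$, $\bar h_i(t)$, $c_i(t)$ be the values of $f_x$, $f_v$, $f_{vv}$, $h_i$, $\partial_xh_i$ along the reference. Let $\Phi(t,s)$ be the transition matrix of $A$, and let $P(t)$ be the number of indices $i$ with $\bar h_i(t)=0$. For $\rho\ge0$ put

$$\Gamma_\rho:=\{(i,t)\in\{1,\dots,P\}\times[0,T]\mid\bar h_i(t)\ge-\rho\}.$$

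A probability measure $\mu$ on $\{1,\dots,P\}\times[0,T]$ defines the right-continuous covector

$$p_\mu(t):=\int_{\{s>t\}}c_i(s)\Phi(s,t)\,d\mu(i,s).$$

We call $\mu$ an *abnormal multiplier* if it is carried by $\Gamma_0$ and $p_\mu B=0$ a.e. By right continuity, this equality then holds on all of $[0,T)$.

**Theorem 2.** *Consider any reference.*

- *(a) If it has no abnormal multiplier, then $d(\epsilon)=O(\epsilon)$.*
- *(b) Suppose that for each abnormal multiplier $\mu$ there is $t\in[0,T)$ with $\operatorname{ind}(p_\mu(t)Q(t))>P(t)$. Then $d(\epsilon)=O(\epsilon^{1/(4k+2)})$, and $d(\epsilon)=O(\epsilon^{1/2})$ if $\bar u$ is densely smooth.*
- *(c) Suppose that $k=1$ and that for each abnormal multiplier $\mu$ there is $t\in[0,T)$ with $\operatorname{ind}(p_\mu(t)Q(t))\ge\max(1,P(t))$. Then $d(\epsilon)=O(\epsilon^{1/6})$.*

The hypothesis of (a) is the dual form of Robinson's condition. That statement, and hence Theorem 1(A1), is classical and is included for comparison.

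Our last result concerns underactuated mechanical systems $q''=a(t,q,q')+Y(t,q)u$, where $Y$ has rank $M<\dim q$. Complete $Y$ to an invertible matrix $(Y,Z)$ and split the velocity accordingly. The system takes the form

$$q'=e(t,q)+Y(t,q)v+Z(t,q)\pi,\qquad\pi'=G(t,q,\pi,v),\qquad v'=g(t,q,\pi,v)+u.\tag{5}$$

The term $e$ allows for time-dependent coordinates. For a simple mechanical system, $-G_{vv}[b,b]$ is the unactuated component of the symmetric product $\langle Yb:Yb\rangle$, whose sign is familiar from controllability theory (Bullo and Lewis, 2005). The constraints are now $h_i(t,q)\le0$, and $d$ is defined as before.

**Theorem 3.** *Let the data of (5) be smooth. Let $\iota_G$ be the least index of $\theta G_{vv}$ over all points and all covectors $\theta\neq0$.*

- *(a) If $\iota_G\ge P$, then $d(\epsilon)=O(\epsilon^{1/6})$ for every $h(t,q)$ satisfying (H-2) and every reference. If $\iota_G>P$ and $\bar u$ is densely smooth, then $d(\epsilon)=O(\epsilon^{1/2})$.*
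- *(b) If $\theta G_{vv}$ is positive definite for some $\theta$ at some point, then, on some interval, there is a smooth reference with a gap for a single constraint $h(t,q)$ satisfying (H-2).*

**Discussion of the assumptions:** The upper bounds use the data only near the graph of the reference. No growth condition is needed, and $P$ may be replaced by any positive bound on the number of simultaneously active constraints. The constants depend on the reference. The control is unconstrained and the final state is free.

Assumption (H-3) serves only for the lower bounds. If $M<N$ and $f_v$ is everywhere injective, an arbitrarily small perturbation of $f$ achieves it without changing $\iota$. Indeed, near a point $(t_*,x_*,v_*,\theta_*)$ attaining (4), add $\kappa|v-v_*|^2\theta_*^\top$ times a cutoff function. For small $\kappa>0$ the form at that point becomes nonsingular and keeps its index. No smaller index appears, by compactness and lower semicontinuity of the index.

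The counterexamples have a simple geometry. Their constraint sets are moving Euclidean balls or intersections of such balls, and the contact set is a single interval.

**Idea of the proof:** An abnormal multiplier blocks all first-order progress into the interior, so one has to use the quadratic term $f_{vv}$. A variation of $v$ with amplitude $\sigma$ and duration $\tau$ gains $\sigma^2\tau$ in this way, but its first-order effect, of size $\sigma\tau$, must not violate the constraints. With more negative directions than constraints, we can hide this effect from all of them. With equally many, we can still make it point inward, up to an error $\sigma\tau^2$. The gain exceeds the error when $\sigma$ is a large multiple of $\tau$. Then $\epsilon\approx\tau^3$, and the control changes by about $\tau^{3/2-k}$ in $L^2$. This is $\epsilon^{1/6}$ for $k=1$ and is not small for $k\ge2$. A minimax argument combines finitely many such variations. A weighted interpolation inequality shows that no competitor does better.

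**Examples:** The system $y'=v\in\mathbb R^{2j}$, $z'=v_1^2+\dots+v_j^2-v_{j+1}^2-\dots-v_{2j}^2$ satisfies (H-3) with $\iota=j$. The system $x'=(\cos v,\sin v)$ satisfies it with $\iota=0$. So every entry of the table occurs.

Theorem 3(a) applies on a Lie group, in coordinates $\tilde q(t)\exp(\cdot)$ centered on a smooth curve $\tilde q$ close to the reference. This covers the first two systems below.

- A rigid body with torques about two principal axes has $v=(\omega_1,\omega_2)$, $\pi=\omega_3$ and $G=\frac{J_1-J_2}{J_3}\omega_1\omega_2$. If $J_1\ne J_2$, then $\iota_G=1$.
- A quadrotor with unconstrained thrust and torques has, in terms of body velocities, $v=(V_3,\omega)$ and $\pi=(V_1,V_2)$. The part of $G$ quadratic in $v$ is $V_3(-\omega_2,\omega_1)$, so again $\iota_G=1$.
- A pendulum on a cart, $r''=u$, $\phi''=\sin\phi-u\cos\phi$, has $v=r'$, $\pi=\phi'+v\cos\phi$ and $G_{vv}=\sin2\phi$.

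For the first two, tightening converges for every single regular moving constraint on the configuration, whatever its order. For the third, some moving disc in the $(r,\phi)$-plane produces a gap.

## 3. Proof of Theorem 2

We may assume $\Gamma_0\ne\emptyset$, since otherwise $d(\epsilon)=0$ for small $\epsilon$. For $F\in L^1$, let $\Lambda F$ be the solution of $y'=Ay+F$, $y(0)=0$. Fubini's theorem gives

$$\int c_i(s)\,\Lambda F(s)\,d\mu(i,s)=\int_0^Tp_\mu(t)F(t)\,dt.\tag{6}$$

**Step 1:** We reduce to finitely many directions.

We claim that there are $\gamma,\rho>0$, finitely many functions $\varphi_l\in C_c^\infty((0,T),\mathbb R^M)$, and finitely many pairs $(U_j,W_j)$ with the following properties. The $U_j\subset(0,T)$ are disjoint open intervals and the $W_j\subset\mathbb R^M$ are nonzero subspaces. In case (a) there are no pairs. For $t\in U_j$ we have $\dim W_j>P(t)$ in case (b), and $\dim W_j\ge P(t)$ in case (c). Finally, every probability measure $\mu$ on $\Gamma_\rho$ satisfies at least one of

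$$\int_0^Tp_\mu B\varphi_l\,dt\le-\gamma\quad\text{for some }l,\tag{7}$$

$$p_\mu(t)Q(t)[b,b]\le-2\gamma|b|^2\ \text{ for all }(t,b)\in U_j\times W_j,\quad\text{for some }j.\tag{8}$$

We work in the weak-* compact space of probability measures on $\{1,\dots,P\}\times[0,T]$. Let $\mu$ be carried by $\Gamma_0$. If it is not an abnormal multiplier, some test function $\varphi$ has $\int p_\mu B\varphi<0$. By (6), this integral is continuous in $\mu$. So (7) holds in a neighborhood of $\mu$, for some $\gamma>0$.

If $\mu$ is an abnormal multiplier, take the time $t$ given by the hypothesis. The hypothesis persists slightly to the right of $t$, because $p_\mu$ is right-continuous, the index is lower semicontinuous and $P(\cdot)$ is upper semicontinuous. We may therefore assume that $t\in(0,T)$ and that $\mu$ has no mass at time $t$. The map $(\nu,t')\mapsto p_\nu(t')$ is then continuous at $(\mu,t)$, since

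$$\limsup_{\nu\to\mu}\nu(|s-t|\le r)\le\mu(|s-t|\le r)\longrightarrow0\quad\text{as }r\to0.$$

Let $W$ be the span of the negative eigenvectors of $p_\mu(t)Q(t)$, and let $U$ be a small interval around $t$. Then (8) holds with this pair for all measures near $\mu$, for some $\gamma>0$, and $\dim W$ has the required size on $U$.

Finitely many of these open neighborhoods cover the probability measures on $\Gamma_0$. The probability measures on $\Gamma_\rho$ form compact sets that decrease to this one as $\rho\downarrow0$. So the same neighborhoods cover them for some $\rho>0$. We take the least $\gamma$ and replace the $U_j$ by disjoint open subintervals.

**Step 2:** We construct local variations.

We need an elementary fact, which rests on the Euclidean division of differential operators (Ore, 1933).

**Claim 4.** *A homogeneous linear system of ordinary differential equations with smooth coefficients, having more unknown functions than equations, has a nonzero smooth compactly supported solution on every open interval.*

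**Proof of Claim 4:** We use induction on the number of equations, the case of no equation being trivial. Write the first equation as $\sum_jD_j\psi_j=0$. After shrinking the interval, each operator $D_j$ is zero or has a nowhere vanishing leading coefficient.

Suppose two of them are nonzero, say $D_1$ and $D_2$ with $\operatorname{ord}D_1\ge\operatorname{ord}D_2$. Write $D_1=D_2E+R$, where $R=0$ or $\operatorname{ord}R<\operatorname{ord}D_2$. The change of unknown $\tilde\psi_2=\psi_2+E\psi_1$ is invertible on compactly supported smooth functions, and it replaces $D_1$ by $R$. After finitely many such steps, shrinking the interval each time, the first equation involves at most one unknown. Setting that unknown to zero removes one equation and at most one unknown. $\square$

Let $\alpha=1/6$ in case (c). In case (b), let $\alpha=1/2$ if $\bar u$ is densely smooth, and $\alpha=1/(4k+2)$ otherwise.

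**Claim 5.** *Let $(U,W)$ be a pair from Step 1 and let $\kappa\in(0,1)$. There is $C_\kappa$ such that, for every small $\delta>0$, one can find an interval $J\subset U$ and $w\in H^k([0,T],W)$ vanishing outside $J$ which satisfy, with $y:=\Lambda(Bw)$,*

$$|J|\le\kappa^2,\qquad\|w\|_2^2=\delta,\qquad\|w\|_\infty\le\kappa,\qquad\|w^{(k)}\|_2\le C_\kappa\delta^\alpha,\tag{9}$$

$$\bar h_i+c_iy\le\kappa\delta\ \text{ on }J\text{ for all }i,\qquad|y|\le\kappa\delta\ \text{ outside }J.\tag{10}$$

**Proof of Claim 5:** Fix a Lebesgue point $t_*\in U$ of $\bar u$. If $\bar u$ is densely smooth, choose it in the open set where $\bar u$ is smooth. Let $\mathcal I$ be the set of constraints active at $t_*$. We take $J=[t_*,t_*+\tau]$, inside a fixed neighborhood of $t_*$ on which the other $\bar h_i$ are bounded away from zero. Since (9) implies $\|y\|_\infty\le C\sqrt\delta$, the first part of (10) is automatic for $i\notin\mathcal I$ and small $\delta$.

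*Case 1: hypothesis (b), with $\bar u$ densely smooth.* Fix $\tau\le\kappa^2$ such that the reference is smooth on $J$. The system

$$y'=Ay+Bw,\qquad c_iy=0\quad(i\in\mathcal I),\qquad w(t)\in W,$$

has $N+|\mathcal I|$ equations and $N+\dim W$ unknowns. Claim 4 gives a nonzero solution supported in the interior of $J$. Its component $w$ is nonzero, since otherwise $y=0$ as well. Scaling this fixed solution so that $\|w\|_2^2=\delta$ gives (9)–(10).

*Case 2: hypothesis (b), with $\bar u\in L^2$.* We have $\int_J|\bar u|=O(\tau)$. So on $J$ the function $\bar v$ differs from its Taylor polynomial of degree $k-1$ at $t_*$ by $O(\tau^k)$. Also, $\bar x$, $c_i$ and $\Phi$ are $C^k$. Hence there are polynomials $\hat c_i,\hat B$ of degree at most $k-1$, independent of $\tau$, such that on $J$

$$c_i(t)\Phi(t,t_*)=\hat c_i(t)+O(\tau^k),\qquad\Phi(t_*,t)B(t)=\hat B(t)+O(\tau^k).$$

Let $\mathcal P$ be the space of $W$-valued polynomials $\psi$ of degree at most $D$ whose derivatives of orders $0,\dots,k-1$ vanish at $0$ and $1$. It has dimension $(D+1-2k)\dim W$. Put $w(t)=\sigma\psi((t-t_*)/\tau)$ on $J$, with $\sigma>0$, and require

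$$\int_J\hat Bw=0,\qquad\hat c_i(t)\int_{t_*}^t\hat Bw=0\quad\text{for all }t\in J,\ i\in\mathcal I.$$

These are at most $N+(D+2k)|\mathcal I|$ linear conditions on $\psi$. Since $\dim W>|\mathcal I|$, we can fix $D$, independently of $\tau$, so that they have a solution with $\|\psi\|_{L^2(0,1)}=1$. All norms on $\mathcal P$ are equivalent. Therefore

$$\|w\|_2^2=\sigma^2\tau,\qquad\|w\|_\infty\le C\sigma,\qquad\|w^{(k)}\|_2\le C\sigma\tau^{1/2-k},\tag{11}$$

$$c_iy\le C\sigma\tau^{k+1}\ \text{ on }J\ (i\in\mathcal I),\qquad|y|\le C\sigma\tau^{k+1}\ \text{ outside }J,\tag{12}$$

with $C$ independent of $\sigma$ and $\tau$. Take $K=C/\kappa$ and $\sigma=K\tau^k$, and define $\tau$ by $\delta=K^2\tau^{2k+1}$. Then $C\sigma\tau^{k+1}=\kappa\delta$ and $\|w^{(k)}\|_2\le CK\tau^{1/2}=C_\kappa\delta^{1/(4k+2)}$. Both $\tau$ and $\sigma$ tend to zero with $\delta$, so (9)–(10) hold.

*Case 3: hypothesis (c).* Since $\dim W\ge\max(1,|\mathcal I|)$, there is a unit vector $b\in W$ annihilated by all but at most one of the forms $c_i(t_*)B(t_*)$, $i\in\mathcal I$. Changing its sign if necessary, we get $c_i(t_*)B(t_*)b\le0$ for every $i\in\mathcal I$.

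Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\|\psi'\|_2=1$. Put $w(t)=\sigma\psi'((t-t_*)/\tau)\,b$. On $J$ we have $B=B(t_*)+O(\tau)$ and $c_i=c_i(t_*)+O(\tau)$. Hence, on all of $[0,T]$,

$$y(t)=\sigma\tau\,\psi\Big(\frac{t-t_*}{\tau}\Big)B(t_*)b+O(\sigma\tau^2).$$

The signs of $\psi$ and of $c_i(t_*)B(t_*)b$ give (12) with $k=1$, and (11) is clear. We conclude as in Case 2. $\square$

**Step 3:** We combine the variations.

Fix $\kappa$, to be chosen below, and let $\delta\le\kappa^2$ be small. In this step, $C$ and the constants in $O(\cdot)$ do not depend on $\kappa$ or $\delta$. Let $w_j,y_j,J_j$ be given by Claim 5 for $(U_j,W_j)$. Define

$$z^0_l:=\Lambda(B\varphi_l),\qquad z_j:=\tfrac1{2\delta}\Lambda(Q[w_j,w_j]).$$

By (6)–(9), for each probability measure $\mu$ on $\Gamma_\rho$, one member $z$ of this finite family satisfies $\int c_iz\,d\mu\le-\gamma$.

For finitely many continuous functions $F_r$ on a compact space, the minimax theorem (Sion, 1958) gives $\min_\lambda\max\sum_r\lambda_rF_r=\max_\mu\min_r\int F_r\,d\mu$, where $\lambda$ ranges over convex weights and $\mu$ over probability measures. So there are nonnegative weights $\lambda_l^0,\lambda_j$ with total sum one such that

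$$z:=\sum_l\lambda^0_lz^0_l+\sum_j\lambda_jz_j\quad\text{satisfies}\quad c_i(t)z(t)\le-\gamma\ \text{ on }\Gamma_\rho.\tag{13}$$

Define a competitor by $v=\bar v+w$, where

$$w:=\delta\sum_l\lambda^0_l\varphi_l+\sum_j\sqrt{\lambda_j}\,w_j.$$

By (9), $\|w\|_\infty\le C\kappa$, $\|w\|_2^2\le C\delta$ and $\|w\|_1\le C\kappa\sqrt\delta$. For small $\delta$, the corresponding $x$ exists on $[0,T]$, and $y:=x-\bar x$ satisfies $\|y\|_\infty\le C\kappa\sqrt\delta$. Taylor's formula gives

$$y'=Ay+Bw+R,\qquad R=\tfrac12Q[w,w]+O\big(|y|^2+|y||w|+|w|^3\big).\tag{14}$$

The last term has $L^1$-norm $O(\kappa\delta)$. So does $Q[w,w]-\sum_j\lambda_jQ[w_j,w_j]$, because the $w_j$ have disjoint supports. Thus $y=\sum_j\sqrt{\lambda_j}\,y_j+\delta z+O(\kappa\delta)$ uniformly, and

$$h_i(t,x(t))=\bar h_i(t)+\sum_j\sqrt{\lambda_j}\,c_i(t)y_j(t)+\delta\,c_i(t)z(t)+O(\kappa\delta).$$

A given $t$ lies in at most one interval $J_j$. For that index, (10) yields

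$$\bar h_i+\sqrt{\lambda_j}\,c_iy_j=(1-\sqrt{\lambda_j})\,\bar h_i+\sqrt{\lambda_j}\,(\bar h_i+c_iy_j)\le\kappa\delta,$$

and all the other $y_j(t)$ are $O(\kappa\delta)$. By (13), $h_i(t,x(t))\le(-\gamma+C\kappa)\delta$ on $\Gamma_\rho$. Outside $\Gamma_\rho$ we have $h_i(t,x(t))\le-\rho+C\sqrt\delta$.

Now fix $\kappa$ with $C\kappa\le\gamma/2$. For small $\delta$, all the constraints hold with margin $\gamma\delta/2$. Hence

$$d(\gamma\delta/2)\le\|w^{(k)}\|_2\le C\delta+\sum_jC_\kappa\delta^\alpha.$$

The sum is empty in case (a). This proves all three statements. $\blacksquare$

## 4. Proof of Theorem 1

**Step 1:** We prove part (A).

Under (H-2), an abnormal multiplier has $p_\mu\not\equiv0$ on $[0,T)$. To see this, let $\mu_i$ be the components of $\mu$ and let $\nu_i$ be their densities with respect to $\sum_i\mu_i$. There is no mass at time $0$, since the reference starts in the interior. If $p_\mu\equiv0$, then the vector measure $\sum_ic_i\mu_i$ vanishes, so $\sum_i\nu_ic_i=0$ almost everywhere for $\sum_i\mu_i$. This contradicts (H-2), because the $\nu_i$ sum to one and vanish on the inactive constraints.

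At a time $t<T$ where $p_\mu(t)\ne0$ we have $p_\mu(t)B(t)=0$, so $\operatorname{ind}(p_\mu(t)Q(t))\ge\iota$. In particular there is no abnormal multiplier if $\iota=\infty$. Part (A) now follows from Theorem 2.

**Step 2:** We choose the reference for part (B).

Let $(t_*,x_*,v_*,\theta_*)$ be given by (H-3). Choose a basis of linear forms $\ell_1,\dots,\ell_M$ such that, at this point,

$$\theta_*f_{vv}[w,w]=-\sum_{i\le\iota}(\ell_iw)^2+\sum_{i>\iota}(\ell_iw)^2.$$

For $\omega\in\mathbb R^M$, let $\bar v(t)=v_*+(t-t_*)\omega$, and let $\bar x$ be the local solution with $\bar x(t_*)=x_*$. As $B$ is injective near $t_*$, there is a smooth covector $\theta(t)$ with $\theta B=0$ and $\theta(t_*)=\theta_*$. Put $\beta_1:=\theta'+\theta A$.

Then $\beta_1B=\theta(AB-B')$. At $t_*$ this equals $-\theta_*f_{vv}[\omega,\cdot]$ plus a form independent of $\omega$. By nonsingularity, we can fix $\omega$ so that $\beta_1(t_*)B(t_*)=\ell_1$. For $2\le i\le\iota$, choose constant covectors $\beta_i$ with $\beta_iB(t_*)=\ell_i$.

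On a small interval $I$ around $t_*$, the covectors $\theta,\beta_1,\dots,\beta_{\max(1,\iota)}$ are linearly independent, and for some $\gamma>0$

$$\tfrac12\theta Q[w,w]+\sum_{i\le\iota}(\beta_iBw)^2\ge3\gamma|w|^2.\tag{15}$$

Fix $t_1<t_2$ in the interior of $I$, and a smooth function $\chi$ that vanishes on $[t_1,t_2]$ and is positive elsewhere. Set

$$m(t):=(t-t_1)(t_2-t),\qquad c:=-(m'\theta+m\beta_1).$$

The covector $c$ does not vanish on $I$, since $m$ and $m'$ have no common zero. Integrals without limits will be taken over $[t_1,t_2]$.

All the constraints below have the form

$$h_i(t,x)=c_i(t)(x-\bar x(t))+K|x-\bar x(t)|^2-\chi(t),\tag{16}$$

with $K>0$ and linearly independent covectors $c_i(t)$. Clearly $(\bar x,\bar v)$ is a reference for them. They also satisfy (H-2). Indeed, suppose that $\sum a_i\partial_xh_i=0$ is a nontrivial relation between active constraints. The independence of the $c_i$ forces $\sum a_i\ne0$, so we may assume $\sum a_i=1$. Then $c_a:=\sum a_ic_i\ne0$ and $x-\bar x=-c_a^\top/(2K)$. This gives $0=\sum a_ih_i=-|c_a|^2/(4K)-\chi<0$, which is absurd. When fewer than $P$ constraints are needed, we take the remaining ones equal to $-1$.

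**Step 3:** We establish a balance inequality.

Consider a competitor with $\eta:=\|u-\bar u\|_2\le\eta_0$, where $\eta_0>0$ is a small constant independent of $\epsilon$. Put $y=x-\bar x$, $w=v-\bar v$ and $\zeta_i:=\beta_iy$. From (14) and $\theta B=0$,

$$(m\theta y)'=-cy+m\theta R,\qquad\zeta_i'=\beta_iBw+O(|y|+|w|^2).\tag{17}$$

By (3), $\|w\|_\infty\le C\eta_0$. For $\eta_0$ small, (14), (15), (17) and Young's inequality yield

$$\theta R\ge\gamma|w|^2-2\sum_{i\le\iota}(\zeta_i')^2-C|y|^2.$$

Integrating the first identity of (17), we obtain a constant $C_0\ge0$ such that

$$\int cy\ge\gamma\int m|w|^2-2\sum_{i\le\iota}\int m(\zeta_i')^2-C_0\int|y|^2.$$

Take $K=C_0+1$. Let $h_0$ be the function (16) built with the covector $c$, and let $s(t):=-h_0(t,x(t))$. If $s\ge\epsilon$, then

$$(t_2-t_1)\,\epsilon\ \le\ S:=\int\big(s+|y|^2+\gamma m|w|^2\big)\ \le\ 2\sum_{i\le\iota}\int m(\zeta_i')^2\ \le\ C\eta^2.\tag{18}$$

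With $h_0$ as the constraint, this proves (B1). If $\iota=0$, the sum is empty and (18) is impossible. So $d(\epsilon)\ge\eta_0$ for every $\epsilon>0$, which proves (B2) and (B3) in that case.

**Step 4:** We treat the case $1\le\iota\le P$.

We use $\iota$ constraints of the form (16), with

$$c_1:=c-\sum_{i=2}^{\iota}\beta_i,\qquad c_i:=c+\beta_i\quad(2\le i\le\iota).$$

These covectors are independent, and the mean of $h_1,\dots,h_\iota$ is $h_0$. Suppose that the competitor satisfies the constraints with margin $\epsilon$. Then (18) holds, and $0\le-h_i\le\iota s$ along the competitor. For $i\ge2$ it follows that $|\zeta_i|=|h_i-h_0|\le\iota s$.

For $i=1$, note that $|cy|\le s+K|y|^2$ on $[t_1,t_2]$ and that $|R|\le C(|y|^2+|w|^2)$. So (17) gives $|m\theta y|\le CS$ on $[t_1,t_2]$. Since $m\zeta_1=-cy-m'\theta y$, we have for every $i\le\iota$

$$m|\zeta_i|\le C(s+|y|^2)+CS/m\qquad\text{on }(t_1,t_2).\tag{19}$$

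The slack thus controls a primitive of each negative direction. We exploit this through a weighted inequality of Gagliardo–Nirenberg type. Interpolation plays a comparable role in the obstructions to controllability of Beauchard and Marbach (2018).

**Claim 6.** *Let $l\in\{1,2\}$ and $\zeta\in H^{l+1}(t_1,t_2)$. Suppose that $m|\zeta|\le F+\Sigma/m$, where $F\ge0$ and $\int F\le\Sigma$. Then, for every integer $n\ge2$,*

$$\int m(\zeta')^2\le C\Big(n^{-l-1}\|\zeta^{(l+1)}\|_2^2+n^3\Sigma^2\Big),$$

*where $C$ depends only on $t_2-t_1$.*

**Proof of Claim 6:** Write $\asymp$ for equality up to multiplicative constants. By symmetry it suffices to treat the left half of the interval. We rescale it to $[0,1]$, so that $m(t)\asymp t$. Put $r_j=(j/n)^{3/4}$. For $1\le j<n$, let $J_j=[r_j,r_{j+1}]$, which has length $\tau_j\asymp r_j/j$. Let $J_1^*=[0,r_2]$, and let $J_j^*=J_j$ for $j\ge2$. The $J_j^*$ partition $[0,1]$. We have $m\asymp r_j$ on $J_j$ and $m\le Cr_j$ on $J_j^*$.

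For fixed intervals $J\subset J^*$, the quantity $\|\zeta^{(l+1)}\|_{L^2(J^*)}+\|\zeta\|_{L^1(J)}$ is an equivalent norm on $H^{l+1}(J^*)$. Up to affine maps, only two configurations $(J_j,J_j^*)$ occur. Scaling therefore gives

$$\int_{J_j^*}m(\zeta')^2\le C\,r_j\tau_j^{2l}\int_{J_j^*}|\zeta^{(l+1)}|^2+\frac{C}{r_j\tau_j^3}\Big(r_j\int_{J_j}|\zeta|\Big)^2.$$

The mesh satisfies

$$r_j\tau_j^3\asymp n^{-3},\qquad r_j\tau_j^2\asymp(j/n)^{1/4}n^{-2}\le n^{-2},\qquad r_j\tau_j^4\le Cn^{-3}.$$

By hypothesis, $r_j\int_{J_j}|\zeta|\le C\big(\int_{J_j}F+\Sigma/j\big)$. The squares of these numbers sum to at most $C\Sigma^2$. Summing over $j$ proves the claim. $\square$

Take $l=\min(k,2)$. By (3), $\|\zeta_i^{(l+1)}\|_2\le C\eta$. By (19), Claim 6 applies to each $\zeta_i$ with $\Sigma=CS$. Then (18) gives a constant $C_1$ such that

$$S\le C_1\big(\eta^2n^{-l-1}+n^3S^2\big)\qquad\text{for all integers }n\ge2.$$

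Since $0<S\le C\eta_0^2$, the integer $n=\lfloor(2C_1S)^{-1/3}\rfloor$ is at least $2$ when $\eta_0$ is small. With this choice the last term is at most $S/2$, and we obtain

$$S\le C\eta^2S^{(l+1)/3}.$$

If $k=1$, this reads $S\le C\eta^6$. Together with (18), it gives $\eta\ge\epsilon^{1/6}/C$, which is (B2). If $k\ge2$, it reads $1\le C\eta^2$. Then $d(\epsilon)$ is bounded below by a positive constant, which is (B3). $\blacksquare$

## 5. Proof of Theorem 3

With $x=(q,\pi)$ and with $v'$ as the control, (5) has the form (1) with $k=1$. By Gronwall's lemma, $\|u-\bar u\|_2$ and $\|v'-\bar v'\|_2$ are comparable when either is small. Moreover, $\bar v'$ is smooth on any open set where $\bar u$ is. We may thus work with (1). Along a reference,

$$A=\begin{pmatrix}A_0&Z\\G_q&G_\pi\end{pmatrix},\qquad B=\begin{pmatrix}Y\\G_v\end{pmatrix},\qquad Q=\begin{pmatrix}0\\G_{vv}\end{pmatrix},\qquad A_0:=\partial_q(e+Y\bar v+Z\bar\pi).$$

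**Step 1:** We prove (a).

Let $\mu$ be an abnormal multiplier and write $p_\mu=(p_q,p_\pi)$. The constraints do not depend on $\pi$, so $p_\pi$ is absolutely continuous. Almost everywhere,

$$p_qZ=-p_\pi'-p_\pi G_\pi,\qquad p_qY=-p_\pi G_v.\tag{20}$$

If $p_\pi\equiv0$, then $p_q=0$ a.e. because $(Y,Z)$ is invertible. By right continuity $p_\mu\equiv0$, which was excluded in Step 1 of Section 4. So $p_\pi(t)\ne0$ for some $t<T$. At that time $p_\mu Q=p_\pi G_{vv}$ has index at least $\iota_G$, and Theorem 2 applies.

**Step 2:** We construct the normal of the constraint in (b).

Let $\theta G_{vv}$ be positive definite at $(t_1,q_*,\pi_*,v_*)$. Take the local solution through this point with $\bar v\equiv v_*$. Let $\Theta(t)$ be the matrix defined along it by $\Theta Y=0$ and $\Theta Z=\mathrm{Id}$.

For a smooth scalar function $m$, put $p_\pi=m\theta$ and define $p_q$ by (20). Then $p_q=-m'\theta\Theta+m\,r$, where the covector $r$ does not depend on $m$ and satisfies $rY=-\theta G_v$. For $p=(p_q,p_\pi)$ we get $pB=0$ and $-(p'+pA)=(c,0)$, with

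$$c=m''\theta\Theta+m'\beta+m\tilde\beta,\qquad\beta:=\theta\Theta'-r+\theta\Theta A_0.$$

Here $\tilde\beta$ is smooth and independent of $m$. For a fixed $b\ne0$,

$$\beta Yb=\theta G_vb+\theta\Theta\,(A_0Y-Y')b,$$

where $Y'$ is the time derivative along the solution. Evaluate this at $t_1$ and differentiate with respect to $v_*$ in the direction $b$. Both $A_0Yb$ and $Y'b$ have derivative $\partial_q(Yb)\,Yb$, so the result is $\theta G_{vv}[b,b]>0$. After a small change of $v_*$, we may therefore assume that $\beta Y\ne0$ at $t_1$.

Let $m_0(s)=s^2(1-s)^2$. For $\tau>0$ set

$$m(t)=\tau^4m_0\big((t-t_1)/\tau\big),\qquad t_2=t_1+\tau,\qquad I=[t_1-\tau,t_2+\tau].$$

As $\tau\to0$, uniformly in $s=(t-t_1)/\tau\in[-1,2]$,

$$\tau^{-2}cZ\to m_0''(s)\,\theta,\qquad\tau^{-3}cY\to m_0'(s)\,(\beta Y)(t_1).$$

The polynomials $m_0'$ and $m_0''$ have no common zero. We can thus fix $\tau$ so that, on $I$, the covector $c$ does not vanish and $\theta G_{vv}$ is positive definite. Note that $p$ vanishes at $t_1$ and $t_2$, and that $|m'|+|p_q|\le C\sqrt m$ on $[t_1,t_2]$.

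**Step 3:** We show that there is a gap.

Consider a competitor with $\|v'-\bar v'\|_2\le\eta_0$, where $\eta_0$ is small. Write $y=(y_q,y_\pi)$ and $R=(R_q,R_\pi)$ in (14). With integrals over $[t_1,t_2]$, set

$$E_v=\int m|w|^2,\qquad E_\pi=\int m|y_\pi|^2,\qquad E_q=\int|y_q|^2.$$

Since $q'$ is affine in $(v,\pi)$, we have $|R_q|\le C|y_q|(|y|+|w|)$. Integrate $(py)'=-cy_q+pR$ and use Young's inequality. For some $\gamma>0$,

$$\int cy_q=\int\big(p_qR_q+m\theta R_\pi\big)\ge\gamma E_v-CE_\pi-CE_q.\tag{21}$$

It remains to absorb $E_\pi$. From (5), $y_\pi=\Theta y_q'+O(|y_q|)$ and $|y_\pi'|\le C(|y|+|w|)$. An integration by parts gives

$$E_\pi\le-\int(m\,y_\pi^\top\Theta)'\,y_q+C\int m|y_\pi||y_q|\le C\sqrt{E_q}\,\sqrt{E_v+E_\pi+E_q}.$$

Hence $E_\pi\le\kappa E_v+C_\kappa E_q$ for every $\kappa>0$. With $\kappa$ small, (21) becomes $\int cy_q\ge-KE_q$ for some $K>0$ independent of the competitor.

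With $\chi$ as in Section 4, define

$$h(t,q)=c(t)(q-\bar q(t))+K|q-\bar q(t)|^2-\chi(t).$$

This constraint has the form (16) in the variable $q$. So it satisfies (H-2), and the chosen solution is a reference for it. Every competitor considered above has $\int h(t,q(t))\,dt\ge0$, so none of them satisfies the constraint strictly. The reference therefore has a gap. $\blacksquare$
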